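\documentclass[a4paper,leqno,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[top=25mm, bottom=25mm, left=20mm, right=20mm]{geometry}
\usepackage{amsmath, amssymb, enumitem, mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\Hd}{\dot H^1}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\AB}{\mathcal{A}_{\mathcal B}}
\newcommand{\Knet}{K^{\mathrm{net}}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem*{thmA}{Theorem A}
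\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\theoremstyle{definition}
\newtheorem{assumption}[equation]{Assumption}
\newtheorem{remark}[equation]{Remark}

\begin{document}

\title[Emulation of the Darcy operator without curvature]{Heat-Semigroup Emulation of the Darcy Operator:\\ A Short Proof without Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hanrahan showed that an explicit network of heat layers and pointwise products approximates the solution operator of $-\operatorname{div}(a\nabla u)=f$ on every strongly local Dirichlet space with a spectral gap and a Bakry--\'Emery curvature bound.
We give an elementary proof of this theorem, for the same network, parameters and error bounds.
We split the product defect $P_t(bu)-P_tb\,P_tu$ into a commutator and a multiplication term, and estimate the first by the mean value theorem and the second by Jensen's inequality.
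No pointwise gradient estimate for the semigroup is needed.
As a result the hypotheses of curvature and locality can both be dropped, and the theorem extends to graph Laplacians.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The question}
Let $L\ge0$ be the generator of a Dirichlet form on a probability space, with carr\'e du champ $\Gamma$, heat semigroup $P_t=\me^{-tL}$ and spectral gap at least $1$.
The model case is $L=-\Delta$ on $\TT^d=(\RR/2\pi\ZZ)^d$, where $\Gamma(u,v)=\nabla u\cdot\nabla v$.
Write $\Hd$ for the mean-zero functions of finite energy, with norm $\norm u_1=(\int\Gamma(u,u))^{1/2}$.
Given a coefficient $0<a_{\min}\le a\le a_{\max}$ and mean-zero data $f\in L^2$, the Darcy problem asks for the function $u=G(a,f)\in\Hd$ such that
\[
    \int a\,\Gamma(u,v)=\int fv\qquad(v\in\Hd).
\]
Hanrahan \cite{Han26} approximates $G$ by a network composed of heat layers, pointwise products and affine maps.
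His proof assumes that the form is strongly local and satisfies the Bakry--\'Emery condition $\mathrm{BE}(-K,\infty)$, and it draws on the $\Gamma$-calculus of \cite{AGS15,BGL14}.
We know of no other proof, and we ask how much of this theory the result needs.

\subsection{The mechanism: keep the coefficient fixed}
The difficult step is to show that, for a regular function $b$, the \emph{product defect}
\[
    \Gamma_t(b,u):=\frac1{2t}\bigl[P_t(bu)-P_tb\,P_tu\bigr]
\]
differs from $\Gamma(b,u)$ by $O(\sqrt t\,\norm u_1)$ in the dual norm of $\Hd$.
In \cite{Han26} the defect is written as the average of $P_s\Gamma(P_{t-s}b,P_{t-s}u)$ over $0<s<t$.
The coefficient then moves under the heat flow inside $\Gamma$.
One needs pointwise bounds for the gradients of $P_sb$ and $P_sb-b$, and curvature is assumed in order to get them.

We never take the gradient of $P_sb$.
With $b_t:=(b-P_tb)/t$ and $Du:=\Gamma(b,u)-\frac12uLb$, we compare the two identities
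\begin{equation}\label{eq:split}
    \Gamma_t(b,u)=\frac{P_t(bu)-bP_tu}{2t}+\frac12\,b_tP_tu,
    \qquad
    \Gamma(b,u)=Du+\frac12\,uLb
\end{equation}
term by term.
For the first terms, the point is that $D$ is skew-symmetric, so it can always be moved off a small factor.
For the second terms, it is enough to bound $P_s(u^2)-(P_su)^2$ in $L^1$.
This function is nonnegative, so its norm is its integral, which the spectral theorem computes.

\subsection{The scheme}
We use the construction of \cite{Han26} unchanged, writing $L,\eta,\delta$ for the $L_0,\eta_0,\delta_0$ of that paper.
Put
\[
    \bar a=\frac{a_{\min}+a_{\max}}2,\qquad q=\frac{a_{\max}-a_{\min}}{a_{\max}+a_{\min}},\qquad b=\frac a{\bar a}-1,
\]
so that $\norm b_\infty\le q<1$.
For an accuracy $\varepsilon\in(0,1)$, the step tolerance and the depth are
\begin{equation}\label{eq:eta-N}
    \eta=\min\Bigl\{\frac{\varepsilon\bar a(1-q)^2}8,\frac{1-q}2\Bigr\},\qquad
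    N=\max\Bigl\{0,\Bigl\lceil\frac{\log\frac4{\varepsilon\bar a(1-q)}}{\log(1/q)}\Bigr\rceil\Bigr\},
\end{equation}
with $N=0$ if $q=0$.
One block of the network is
\begin{equation}\label{eq:block}
    \Knet u=(I-P_T)(bu)+R_m\bigl(\Gamma_t(b,u)-ub_\tau\bigr).
\end{equation}
Here $t,\tau,T>0$ are heat times and $R_m$ is an approximate inverse of $L$, defined in Section~\ref{subsec:inverse}.
It consists of heat layers alone in the \emph{heat family}, and contains one resolvent in the \emph{mixed family}.
The network is
\begin{equation}\label{eq:scheme}
    v_{-1}=0,\qquad v_{i+1}=R_mf-\Knet v_i\quad(-1\le i<N),\qquad N_\varepsilon(a,f)=v_N/\bar a .
\end{equation}
This is an inexact version of the Laplacian-preconditioned Richardson iteration \cite{CG73}; an earlier network based on that iteration appears in \cite{KLM21}.

\subsection{Results}
The letters below match those of \cite{Han26}, and Theorem~B is the main theorem.
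Call $b$ \emph{regular} if $b\in\operatorname{dom}L\cap L^\infty$ and
\[
    \norm b_\Bcal:=\norm{\Gamma(b,b)^{1/2}}_\infty+\norm{Lb}_\infty<\infty .
\]
For $B\ge1$, let $\AB(B)$ consist of the coefficients $a_{\min}\le a\le a_{\max}$ for which $b=a/\bar a-1$ is regular and $\norm b_\Bcal\le B$.

\begin{thmA}[the torus; Remark~\ref{rem:recover}]
On $\TT^d$, the network \eqref{eq:scheme} with the parameters \eqref{eq:recipe} satisfies, in either family,
\begin{equation}\label{eq:goal}
    \norm{G(a,f)-N_\varepsilon(a,f)}_1\le\varepsilon\norm f_{L^2}\qquad\text{for all mean-zero }f\in L^2
\end{equation}
and all $a\in\AB(B)$.
The parameters involve only $B$, $a_{\min}$, $a_{\max}$ and $\varepsilon$.
\end{thmA}

\begin{thmB}[Dirichlet spaces; Theorem~\ref{thm:main}]
Theorem~A holds, with the same parameters, for every symmetric Dirichlet form on a probability space that has a carr\'e du champ and spectral gap at least $1$.
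\end{thmB}

This contains \cite[Theorem~3.5]{Han26}, including its one-step error bounds and operator counts.
It also covers graphs (Remark~\ref{rem:graphs}), a case left open in \cite[Section~7]{Han26}.
Finally, the approximation theorem for Wiener classes, which has a separate proof in \cite{Han26}, follows from the same estimates by interpolation.

\begin{thmC}[fractional regularity; Theorem~\ref{thm:wiener}]
Let $0<\theta\le1$.
On $\TT^d$, with the parameters \eqref{eq:recipe-W}, the bound \eqref{eq:goal} holds whenever $a_{\min}\le a\le a_{\max}$ and $\sum_k(1+\abs k)^{1+\theta}\abs{\hat b_k}\le B$.
\end{thmC}

\subsection{What is new}
\begin{enumerate}[label=(\alph*)]
    \item \emph{The consistency proof.}
    The splitting \eqref{eq:split} reduces the problem to Lemmas~\ref{lem:commutator} and~\ref{lem:multiplier}.
    These replace the interpolation identity for $\Gamma_t$, the Bakry--\'Emery gradient bound, the reverse local Poincar\'e inequality and the integrated gradient bound used in \cite{Han26}.
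    \item \emph{The hypotheses.}
    Curvature disappears from both the assumptions and the parameters.
    The Leibniz rule is used only in integrated form, which does not require locality.
\end{enumerate}
The network, the parameters and the reduction in Section~\ref{sec:reduction} are Hanrahan's.
So is the idea of working in the dual norm and integrating by parts there.
We prove everything we need from \cite{Han26} again, with shorter bookkeeping.
Differentiating along the semigroup to compute a commutator is Duhamel's classical device; on Dirichlet spaces, Ambrosio and Trevisan \cite{AT14} apply it to the commutator with a vector field.

\subsection{Organisation}
Section~\ref{sec:reduction} reduces the error of the network to a consistency estimate.
Section~\ref{sec:main} proves that estimate and Theorems~A and~B.
Section~\ref{sec:torus}, which is not needed for the main theorem, deduces Theorem~C, and Section~\ref{sec:conclusion} states the limitations.
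Appendix~\ref{app:sinc} checks a scalar quadrature bound.

\section{From one block to the Darcy operator}
\label{sec:reduction}

\subsection{Setting and notation}
All functions are real, and $\norm\cdot$ and $\inner{\cdot,\cdot}$ refer to $L^2(\mu)$.

\begin{assumption}\label{ass}
$(X,\mu)$ is a probability space, and $\Ecal$ is a symmetric Dirichlet form on $L^2(\mu)$ with dense domain $V$ and generator $L\ge0$, such that:
\begin{enumerate}[label=(\roman*)]
    \item $\ker L$ is the space of constants, and $\sigma(L)\subset\{0\}\cup[1,\infty)$;
    \item there is a symmetric bilinear map $\Gamma\colon V\times V\to L^1$ with $\Gamma(u,u)\ge0$, $\int\Gamma(u,v)=\Ecal(u,v)$ and
    \begin{equation}\label{eq:leibniz}
        \Ecal(uv,w)=\int u\,\Gamma(v,w)+\int v\,\Gamma(u,w)\qquad(u,v,w\in V\cap L^\infty).
    \end{equation}
\end{enumerate}
\end{assumption}

Condition (ii) says only that $\Ecal$ has a carr\'e du champ.
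Indeed, the usual defining identity is $2\int u\,\Gamma(v,w)=\Ecal(uv,w)+\Ecal(uw,v)-\Ecal(vw,u)$ (\cite[Section~I.4]{BH91}, up to normalisation).
Adding to it the same identity with $u$ and $v$ exchanged gives \eqref{eq:leibniz}.

We use two textbook facts about Dirichlet forms \cite[Section~1.4]{FOT11}.
First, $V\cap L^\infty$ is an algebra and is dense in the Hilbert space $V$, normed by $(\Ecal(u,u)+\norm u^2)^{1/2}$.
Second, $P_t$ preserves positivity.
As $P_t$ is self-adjoint and $P_t1=1$, it also preserves integrals and contracts $L^\infty$.
The positivity of $P_t$ and of $\Gamma$ gives the Jensen and Cauchy--Schwarz inequalities $(P_tu)^2\le P_t(u^2)$ for bounded $u$, and $\Gamma(u,v)^2\le\Gamma(u,u)\Gamma(v,v)$.

Let $\Pi g=g-\int g$, $\Hd=\Pi V$ and $R=L^{-1}\Pi$.
By (i), $\norm u\le\norm u_1$ on $\Hd$, and for $g\in L^2$
\[
    \norm g_{-1}:=\sup\{\inner{g,v}:v\in\Hd,\ \norm v_1\le1\}=\norm{Rg}_1\le\norm g .
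\]
By the spectral theorem, $P_s$ is a contraction of $\Hd$ and
\begin{equation}\label{eq:spectral}
    \norm{P_su-u}\le\sqrt{s/2}\,\norm u_1 ,
\end{equation}
because $1-\me^{-x}=\int_0^x\me^{-y}\dint y\le\sqrt{x/2}$ by Cauchy--Schwarz.
For regular $b$ we abbreviate $\alpha=\norm{\Gamma(b,b)^{1/2}}_\infty$ and $\beta=\norm{Lb}_\infty$.
Thus $\norm{\Gamma(b,u)}\le\alpha\norm u_1$.

\subsection{The preconditioned operator}
For bounded $b$, the formula $\Ecal(K_bu,v)=\int b\,\Gamma(u,v)$ defines an operator $K_b\in\LL(\Hd)$ of norm at most $\norm b_\infty$.
For $b=a/\bar a-1$, the Darcy problem says that $w=\bar a\,G(a,f)$ is the unique solution of
\begin{equation}\label{eq:fixed}
    w=Rf-K_bw .
\end{equation}

\begin{lemma}[Representation]\label{lem:rep}
Let $b$ be regular and $u,v\in V$. Then $bu\in V$ and
\begin{align}
    \Ecal(bu,v)&=\int b\,\Gamma(u,v)+\int u\,\Gamma(b,v),\label{eq:parts1}\\
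    \int uv\,Lb&=\int u\,\Gamma(b,v)+\int v\,\Gamma(b,u).\label{eq:parts2}
\end{align}
Consequently $K_bu=\Pi(bu)+R\bigl(\Gamma(b,u)-uLb\bigr)$ for $u\in\Hd$.
\end{lemma}

\begin{proof}
For bounded $u,v$ both identities are instances of \eqref{eq:leibniz}, since $\int uv\,Lb=\Ecal(uv,b)$.
Taking $v=bu$ in \eqref{eq:parts1} gives $\norm{bu}_1\le\norm b_\infty\norm u_1+\alpha\norm u$.
By density, multiplication by $b$ is therefore bounded on $V$, and both identities extend to $V$.
Subtracting them gives $\int b\,\Gamma(u,v)=\Ecal(bu,v)+\inner{\Gamma(b,u)-uLb,v}$, which is the last claim.
\end{proof}

\subsection{The approximate inverses}
\label{subsec:inverse}
Fix $0<\delta\le1$ and $\Lambda\ge\delta^{-2}$.
In both families
\[
    R_m=r(L),\qquad r(\lambda)=(1-\me^{-T\lambda})S(\lambda),
\]
so $R_m$ vanishes on constants.
In the mixed family, $T=\log(2/\delta)$ and $S(\lambda)=(\lambda+\delta/2)^{-1}$.
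In the heat family, $T=\log(5/\delta)$ and $S(\lambda)=h\sum_{j=-M}^{M'}\me^{jh}\exp(-\lambda\me^{jh})$, where
\[
    h=\frac{\pi^2}{\pi^2+2\log(1/\delta)},\qquad
    M=\Bigl\lceil\frac1h\log\frac{8\Lambda}\delta\Bigr\rceil-1,\qquad
    M'=\Bigl\lceil\frac1h\log\Bigl(2\log\frac8{h\delta}\Bigr)\Bigr\rceil-1 .
\]
In that case $S(L)$ is a linear combination of $m=M+M'+1$ heat layers.

\begin{lemma}\label{lem:inverse}
In both families, $0\le\lambda r(\lambda)\le1+\delta$ for $\lambda\ge1$, and $\lambda r(\lambda)\ge1-\delta$ for $1\le\lambda\le\Lambda$.
\end{lemma}

In the mixed family this is clear, since $1-\me^{-T\lambda}$ and $\lambda S(\lambda)$ both lie in $[1-\delta/2,1]$.
The heat family is treated in Appendix~\ref{app:sinc}.

Since $\Lambda\ge\delta^{-2}$, the lemma gives $\abs{\lambda r(\lambda)-1}\le\delta\sqrt\lambda$ for all $\lambda\ge1$.
Since $T>\frac12$, we also have $\sqrt\lambda\,\me^{-T\lambda}\le\me^{-T}\le\delta/2$ there.
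The spectral theorem now yields, for $g\in L^2$,
\begin{equation}\label{eq:inverse}
    \norm{P_T\Pi g}_1\le\tfrac\delta2\norm g,\qquad
    \norm{(R_m-R)g}_1\le\delta\norm g,\qquad
    \norm{R_mg}_1\le(1+\delta)\norm g_{-1}.
\end{equation}

\subsection{The block and its three error terms}
For regular $b$ and $u\in\Hd$, put
\[
    g=\Gamma(b,u)-uLb,\qquad \tilde g=\Gamma_t(b,u)-ub_\tau .
\]
Then $\norm g\le\norm b_\Bcal\norm u_1$.
As $I-P_T=\Pi-P_T\Pi$, Lemma~\ref{lem:rep} and \eqref{eq:block} give
\begin{equation}\label{eq:three}
    (\Knet-K_b)u=-P_T\Pi(bu)+(R_m-R)g+R_m(\tilde g-g).
\end{equation}
The three terms match the three bounds in \eqref{eq:inverse}.
The only quantity left to estimate is $\norm{\tilde g-g}_{-1}$.

\subsection{Propagating the step error}

\begin{proposition}\label{prop:iteration}
Let $a_{\min}\le a\le a_{\max}$.
If $\delta\le\eta/10$ and $\norm{\Knet-K_b}_{\LL(\Hd)}\le\eta$, then \eqref{eq:goal} holds.
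\end{proposition}

\begin{proof}
Let $\norm f\le1$.
Since $\norm{R_mf}_1\le\frac32$ and $\norm{\Knet}_{\LL(\Hd)}\le q+\eta\le\frac{1+q}2$, every iterate satisfies $\norm{v_i}_1\le3/(1-q)$.
By \eqref{eq:fixed}, $\norm w_1\le1/(1-q)$ and
\[
    v_{i+1}-w=-K_b(v_i-w)+(R_m-R)f-(\Knet-K_b)v_i .
\]
Hence $\norm{v_{i+1}-w}_1\le q\norm{v_i-w}_1+4\eta/(1-q)$.
Starting from $v_{-1}=0$ and using \eqref{eq:eta-N}, we get
\[
    \norm{v_N-w}_1\le\frac{q^{N+1}}{1-q}+\frac{4\eta}{(1-q)^2}\le\frac{\varepsilon\bar a}4+\frac{\varepsilon\bar a}2\le\varepsilon\bar a .\qedhere
\]
\end{proof}

\section{Dirichlet spaces without curvature: the main theorem}
\label{sec:main}

\subsection{Statements}
Assumption~\ref{ass} is in force throughout this section.

\begin{theorem}[Consistency]\label{thm:consistency}
For regular $b$, $u\in\Hd$ and $t>0$, both $\norm{\Gamma_t(b,u)-\Gamma(b,u)}_{-1}$ and $\norm{u(b_t-Lb)}_{-1}$ are at most $\frac53\sqrt t\,\norm b_\Bcal\norm u_1$.
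\end{theorem}

\begin{theorem}[Emulation]\label{thm:main}
Let $0<a_{\min}\le a_{\max}$, $B\ge1$ and $\varepsilon\in(0,1)$.
Take $\eta$ and $N$ from \eqref{eq:eta-N}, and let
\begin{equation}\label{eq:recipe}
    \delta=\frac\eta{10B},\qquad\Lambda=\Bigl(\frac{20B}\eta\Bigr)^2,\qquad
    0<t\le\Bigl(\frac\eta{5B}\Bigr)^2,\qquad0<\tau\le\Bigl(\frac\eta{7B}\Bigr)^2 .
\end{equation}
Then, in either family and for every $a\in\AB(B)$, we have $\norm{\Knet-K_b}_{\LL(\Hd)}\le\frac34\eta$, and \eqref{eq:goal} holds.

The network uses $3N$ pointwise products.
In the heat family it applies the semigroup $(N+1)(m+3)$ times, where $m=O(\log^2(B/\eta))$.
In the mixed family it applies the semigroup $3N+3$ times and the resolvent $N+1$ times.
\end{theorem}

\begin{remark}[The original statement]\label{rem:recover}
The spaces of \cite[Theorem~3.5]{Han26} have the spectral gap (i) and a carr\'e du champ, so they satisfy Assumption~\ref{ass}.
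(The existence of $\Gamma$, needed even to state that theorem, is obtained there from \cite[Corollary~2.3]{AGS15}.)
Its recipe C$^2$ has the same $\delta$, $\Lambda$, $T$ and $R_m$ as ours.
Its heat times are $t_0\me^{-2Kt_0}$ and $\tau_0\me^{-2K\tau_0}$, where $K\ge0$ and $t_0,\tau_0$ are the upper bounds in \eqref{eq:recipe}, so they are covered for every $K$.
Our step error $\frac34\eta$ implies the bounds $0.82\,\eta$ (heat family) and $0.75\,\eta$ (mixed family) stated there.
Theorem~A is the case $L=-\Delta$ on $\TT^d$.
\end{remark}

\begin{remark}[Graphs]\label{rem:graphs}
On a finite connected graph with symmetric edge weights $c_{xy}>0$ and a probability measure $\mu>0$ on the vertices, let
\[
    \Gamma(u,v)(x)=\frac1{2\mu(x)}\sum_{y\sim x}c_{xy}\bigl(u(x)-u(y)\bigr)\bigl(v(x)-v(y)\bigr),\qquad\Ecal(u,v)=\int\Gamma(u,v).
\]
The pointwise Leibniz rule fails, but \eqref{eq:leibniz} follows from
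\[
    (uv)(x)-(uv)(y)=\tfrac{u(x)+u(y)}2\bigl(v(x)-v(y)\bigr)+\tfrac{v(x)+v(y)}2\bigl(u(x)-u(y)\bigr).
\]
So Theorem~\ref{thm:main} applies once the weights are scaled to make the gap at least $1$.
The Darcy problem is then the discrete Poisson equation with conductances $c_{xy}(a(x)+a(y))/2$.
\end{remark}

\subsection{Proofs}
There is one lemma for each pair of terms in \eqref{eq:split}.
In both, $b$ is regular, $u\in\Hd$ and $t>0$.
Recall that $Du=\Gamma(b,u)-\frac12uLb$, so that $\norm{Du}\le(\alpha+\frac\beta2)\norm u_1$.

\begin{lemma}[The commutator]\label{lem:commutator}
$\displaystyle\norm[\Big]{\frac{P_t(bu)-bP_tu}{2t}-Du}_{-1}\le\Bigl(\alpha+\frac\beta2\Bigr)\sqrt t\,\norm u_1$.
\end{lemma}

\begin{proof}
For all $u,v\in V$, \eqref{eq:parts2} and then \eqref{eq:parts1} give
\[
    2\inner{Du,v}=\int v\,\Gamma(b,u)-\int u\,\Gamma(b,v)=\Ecal(u,bv)-\Ecal(bu,v).
\]
In particular $\inner{Du,v}=-\inner{u,Dv}$.
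Now let $u,v$ lie in the unit ball of $\Hd$.
The real function $\Phi(s)=\inner{bP_{t-s}u,P_sv}$ is continuous on $[0,t]$ and differentiable on $(0,t)$, with
\[
    \Phi'(s)=\Ecal(P_{t-s}u,bP_sv)-\Ecal(bP_{t-s}u,P_sv)=2\inner{DP_{t-s}u,P_sv}.
\]
Also $\Phi(t)-\Phi(0)=\inner{P_t(bu)-bP_tu,v}$.
By the mean value theorem and skew-symmetry, there is $s\in(0,t)$ such that
\begin{align*}
    \inner[\Big]{\frac{P_t(bu)-bP_tu}{2t}-Du,\,v}
    &=\inner{DP_{t-s}u,P_sv}-\inner{Du,v}\\
    &=\inner{DP_{t-s}u,P_sv-v}-\inner{P_{t-s}u-u,Dv}.
\end{align*}
By \eqref{eq:spectral}, this is at most $(\alpha+\frac\beta2)\bigl(\sqrt{s/2}+\sqrt{(t-s)/2}\bigr)\le(\alpha+\frac\beta2)\sqrt t$.
\end{proof}

\begin{lemma}[The multiplier]\label{lem:multiplier}
$\norm{b_t}_\infty\le\beta$ and $\norm{u(b_t-Lb)}_{-1}\le1.61\,\beta\sqrt t\,\norm u_1$.
\end{lemma}

\begin{proof}
The first bound follows from $b_t=\frac1t\int_0^tP_sLb\dint s$.
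For bounded $u\in\Hd$, Jensen's inequality and \eqref{eq:spectral} give
\begin{align*}
    \norm{P_s(u^2)-(P_su)^2}_{L^1}&=\norm u^2-\norm{P_su}^2=\inner{u,u-P_{2s}u}\le\sqrt s\,\norm u_1^2,\\
    \norm{(P_su)^2-u^2}_{L^1}&\le\norm{P_su+u}\,\norm{P_su-u}\le\sqrt{2s}\,\norm u_1^2 .
\end{align*}
Since $P_s$ is self-adjoint and $\frac23(1+\sqrt2)<1.61$, it follows that
\[
    \abs[\Big]{\int(b_t-Lb)\,u^2}=\abs[\Big]{\frac1t\int_0^t\inner{Lb,P_s(u^2)-u^2}\dint s}\le1.61\,\beta\sqrt t\,\norm u_1^2 .
\]
As $b_t-Lb$ is bounded, the bound on the left-hand side extends by density to all $u\in\Hd$.
Writing $4uv=(u+v)^2-(u-v)^2$ and using the parallelogram law, we obtain $\int(b_t-Lb)\,uv\le1.61\,\beta\sqrt t$ for all $u,v$ in the unit ball of $\Hd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
The second bound is contained in Lemma~\ref{lem:multiplier}.
For the first, \eqref{eq:split} gives
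\[
    \Gamma_t(b,u)-\Gamma(b,u)=\Bigl(\frac{P_t(bu)-bP_tu}{2t}-Du\Bigr)+\frac12\,b_t(P_tu-u)+\frac12\,u(b_t-Lb).
\]
By the two lemmas and \eqref{eq:spectral}, the dual norm of the right-hand side is at most
\[
    \Bigl(\alpha+\frac\beta2+\frac\beta{2\sqrt2}+0.805\,\beta\Bigr)\sqrt t\,\norm u_1\le\Bigl(\alpha+\frac53\beta\Bigr)\sqrt t\,\norm u_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\eta\le\frac12$ and $B\ge1$, we have $\delta\le\eta/10\le\frac1{20}$, and $\Lambda=4\delta^{-2}$.
Theorem~\ref{thm:consistency} gives $\norm{\tilde g-g}_{-1}\le\frac53B(\sqrt t+\sqrt\tau)\norm u_1$.
Hence, by \eqref{eq:three} and \eqref{eq:inverse},
\[
    \norm{\Knet-K_b}_{\LL(\Hd)}\le\frac\delta2+\delta B+\frac{21}{20}\cdot\frac53\Bigl(\frac\eta5+\frac\eta7\Bigr)
    \le\frac\eta{20}+\frac\eta{10}+\frac{3\eta}5=\frac34\eta ,
\]
and Proposition~\ref{prop:iteration} gives \eqref{eq:goal}.

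For the counts, write $\Knet u=(I-P_T)\bigl(bu+S(L)\tilde g\bigr)$.
Computing $P_tb$, $P_\tau b$ and $R_mf$ at the start takes one application of $S(L)$ and three further applications of the semigroup.
Each of the $N$ blocks takes the same number, together with the three products $bu$, $P_tb\,P_tu$ and $ub_\tau$.
Finally $1/h=O(\log(1/\delta))$, so $m=O(\log^2(1/\delta))$.
\end{proof}

\section{Fractional regularity on the torus: one frequency at a time}
\label{sec:torus}

The next statement is \cite[Theorem~4.14]{Han26}, with the parameters called recipe~W there.

\begin{theorem}\label{thm:wiener}
Let $L=-\Delta$ on $\TT^d$, $0<\theta\le1$ and $B\ge1$.
Take $\eta$ and $N$ from \eqref{eq:eta-N}, put $\rho=\eta/(20B)$, and let
\begin{equation}\label{eq:recipe-W}
    \delta=\frac\eta{15B},\qquad\Lambda=\Bigl(\frac4\delta\Bigr)^{2/\theta},\qquad t=\frac{\rho^{2/\theta}}{40},\qquad\tau=2\rho^{2/\theta}.
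\end{equation}
If $a_{\min}\le a\le a_{\max}$ and $\sum_{k\in\ZZ^d}(1+\abs k)^{1+\theta}\abs{\hat b_k}\le B$, then \eqref{eq:goal} holds in either family.
\end{theorem}

\begin{proof}
The series $b=\sum_k\abs{\hat b_k}\cos(k\cdot x+\arg\hat b_k)$ converges in $C^1$, and $b\mapsto\Knet-K_b$ is a bounded linear map from $C^1$ to $\LL(\Hd)$.
By Proposition~\ref{prop:iteration}, it is enough to bound its norm at $b=\cos(k\cdot x+\varphi)$ by $n^{1+\theta}\eta/B$, where $n=1+\abs k$.
Let $\norm u_1\le1$, and let $g,\tilde g$ be as in \eqref{eq:three}.

\emph{Bounds of order $n^2$.}
Since $\norm b_\Bcal\le n^2$, we have $\norm g\le n^2$, and Theorem~\ref{thm:consistency} gives $\norm{\tilde g-g}_{-1}\le4\rho^{1/\theta}n^2$.

\emph{Bounds of order $n$.}
By \eqref{eq:parts2}, $\norm g_{-1}\le n$ and $\norm{uLb}_{-1}\le2n$.
As $b_\tau=cLb$ for some $c\in[0,1]$, also $\norm{ub_\tau}_{-1}\le2n$.
Next, $2t\,\Gamma_t(b,u)(x)$ is the covariance of $b(x+Z)$ and $u(x+Z)$, where $Z$ is a centred Gaussian vector with covariance $2tI$.
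The variance of $b(x+Z)$ is at most $\mathbb E(k\cdot Z)^2\le2tn^2$.
The variance of $u(x+Z)$ has integral $\norm u^2-\norm{P_tu}^2\le2t$.
Thus $\norm{\Gamma_t(b,u)}\le n$, and $\norm{\tilde g-g}_{-1}\le4n$.

\emph{Interpolation.}
A weighted geometric mean of the two bounds gives $\norm{\tilde g-g}_{-1}\le4\rho n^{1+\theta}$.
Since $\Lambda\ge\delta^{-2/\theta}$, Lemma~\ref{lem:inverse} gives $\abs{\lambda r(\lambda)-1}\le\delta\lambda^{\theta/2}$ for $\lambda\ge1$.
So, by H\"older's inequality,
\[
    \norm{(R_m-R)g}_1\le\delta\norm{L^{(\theta-1)/2}\Pi g}\le\delta\norm g^\theta\norm g_{-1}^{1-\theta}\le\delta n^{1+\theta}.
\]
Now \eqref{eq:three} and \eqref{eq:inverse} give $\norm{(\Knet-K_b)u}_1\le(\frac32\delta+8\rho)n^{1+\theta}=n^{1+\theta}\eta/(2B)$.
\end{proof}

\section{Conclusions and limitations}
\label{sec:conclusion}

Hanrahan's emulation theorem needs only a symmetric Markov semigroup with a carr\'e du champ and a spectral gap.
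One intermediate constant is worse in our proof: the product defect is estimated with $\frac53$ in place of $1.37\,\me^{Kt}$, a loss when $Kt$ is small.
This does not affect any bound in the main theorem.

Since the network is unchanged, so is the loss of precision caused by the division by $2t$.
We have not revisited the sharpness, discretisation or numerical results of \cite{Han26}.
On graphs, the theorem covers coefficients attached to vertices, and not arbitrary changes of the edge weights.

\appendix

\section{Proof of Lemma~\ref{lem:inverse} in the heat family}
\label{app:sinc}

As in \cite[Appendix~A]{Han26}, we use Poisson summation, the standard tool for such sums \cite{BM10,TW14}.
Let $\phi(y)=\exp(y-\me^y)$ and $y_j=jh+\log\lambda$, so that $\lambda S(\lambda)=h\sum_{j=-M}^{M'}\phi(y_j)$.
Note that $h\le1$.

\emph{The full sum.}
The function $\phi$ is a positive Schwartz function.
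Its Fourier transform $\hat\phi(\omega)=\int_0^\infty x^{-i\omega}\me^{-x}\dint x$ is Euler's gamma function at $1-i\omega$.
So $\hat\phi(0)=1$, and by the reflection formula $\abs{\hat\phi(\omega)}^2=\pi\omega/\sinh\pi\omega$.
This is at most $2\me^{-\pi\abs\omega/2}$, because $\sinh x\ge x\cosh(x/2)$ for $x\ge0$.
Since $\me^{-\pi^2/(2h)}=\me^{-\pi^2/2}\delta\le\delta/100$, Poisson summation gives
\[
    \abs[\Big]{h\sum_{j\in\ZZ}\phi(y_j)-1}\le\sum_{n\ne0}\abs{\hat\phi(2\pi n/h)}\le2\sqrt2\sum_{n\ge1}\Bigl(\frac\delta{100}\Bigr)^n\le\frac\delta{30}.
\]
In particular $0\le\lambda r(\lambda)\le1+\delta$.

\emph{The tails.}
Let $1\le\lambda\le\Lambda$.
From $\phi(y)\le\me^y$ and the choice of $M$,
\[
    h\sum_{j<-M}\phi(y_j)\le\int_{-\infty}^{y_{-M}}\me^y\dint y=\lambda\me^{-Mh}\le\frac{\me\delta}8 .
\]
By the choice of $M'$, the number $x=\exp(y_{M'+1})$ satisfies $x\ge2\log(8/\delta)>1$.
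As $\phi$ decreases on $[0,\infty)$,
\[
    h\sum_{j>M'}\phi(y_j)\le h\phi(\log x)+\int_{\log x}^\infty\phi(y)\dint y=(hx+1)\me^{-x}\le2\me^{-x/2}\le\frac\delta4 .
\]
Finally $1-\me^{-T\lambda}\ge1-\delta/5$, so $\lambda r(\lambda)\ge1-\bigl(\frac1{30}+\frac\me8+\frac14+\frac15\bigr)\delta\ge1-\delta$. \qed

\end{document}
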